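# A SHORT PROOF OF THE MEAN-SQUARE RATE FOR SERIES ESTIMATION WITH CONVEX BUDGET SETS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blomquist and Newey (1999) obtained a polynomial mean-square convergence rate for series regression of hours of work on a convex budget set. In this paper we give a short proof of their theorem. We divide the range of hours into equal cells and use one tangent to the budget frontier to predict how much of each cell is worked. A single differential inequality shows that only a bounded number of these predictions can be wrong. The conditions are a smooth supply function satisfying the Slutsky inequality, additive independent heterogeneity with a smooth distribution, bounded wages and virtual incomes, and random sampling with bounded conditional variance. The frontier may have kinks, and polynomials in two variables suffice where the original estimator uses four.

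**JEL Classification:** C14, C24

**Keywords:** Convex budget sets, series estimation, convergence rates, Slutsky condition.

## 1. Introduction

With a progressive income tax, expected hours of work depend on a whole budget frontier, which is an infinite dimensional regressor. Blomquist and Newey (1999), henceforth BN, showed that this regression can still be estimated at a polynomial rate. They replace each frontier by one with $L$ linear segments and regress hours on $K$ powers of the segments' slopes and intercepts. Their main result, Theorem 4.3, is that for a suitable choice of segments the sample mean-square error is

$$O_p\left(\frac Kn+\frac1{L^2}+L^2\left(\frac KL\right)^{-2s/4}\right).\tag{1.1}$$

Here $s$ is the number of derivatives of the supply function and of the integrated distribution function of heterogeneity. The result is for random samples with bounded conditional variance, additive heterogeneity, the Slutsky condition, and smooth concave frontiers. Its proof also requires bounded wages and virtual incomes.

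That proof compares choices on two frontiers. It uses a Lipschitz bound in a norm on frontiers, a spline approximation in that norm, and a formula for expected hours obtained by going through all segments and kinks. The terms of the formula must then have derivatives bounded uniformly in $L$. This is delicate, because each kink point is a ratio whose denominator shrinks as $L$ grows.

In this paper we prove (1.1) without any of these steps. The idea is to write hours as the sum of the amounts worked in $L$ fixed cells, and to predict each amount from the tangent at the left end of its cell. The prediction is exactly right except in a bounded number of cells next to the individual's choice. Its expectation is a smooth function of the tangent's intercept and slope, so Jackson's approximation theorem and the usual least squares calculation finish the proof. We never compute a kink point or solve the choice problem on an approximate frontier.

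Several ingredients are due to others. Locating the choice on a convex budget set from supply on linear ones goes back at least to Hausman (1979). The closest work is Blomquist, Kumar, Liang and Newey (2015, 2023). They show that, under utility maximization, the distribution of choice at a point depends on a convex budget set only through the tangent there. In the present model that is the sign statement in our Lemma 4.1. We add a linear lower bound and obtain it directly from the Slutsky inequality, with no utility function. The bound is what lets us work with the integrated distribution function and cover every $s\ge1$. Its proof adapts the classical compensated price argument linking the Slutsky matrix to revealed preference; see Kihlstrom, Mas-Colell and Sonnenschein (1976). The published version of BN, Blomquist and Newey (2002), gives estimators for piecewise linear budget sets whose accuracy does not depend on the number of segments. Those estimators, like the ones of Blomquist, Kumar, Liang and Newey, use different regressors, and we make no claim to improve on them.

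Section 2 sets out the model and section 3 the estimator. Section 4 states two lemmas and the theorem, and section 5 concludes. The proofs are in the Appendix.

## 2. Data generating process and expected hours of work

A budget frontier is a continuous concave function $B$ on $[0,\bar\ell]$ with finite right and left derivatives $B^+$ and $B^-$. We identify the line $t\mapsto y+wt$ with the pair $z=(y,w)$ of its virtual income and wage. The right and left tangents to $B$ at $t$ are

$$z^\pm(t)=\big(B(t)-tB^\pm(t),\;B^\pm(t)\big),$$

defined for $t<\bar\ell$ and $t>0$ respectively.

Supply on a linear budget set is $\pi(y,w)+v$, where $\pi$ is unknown and $v$ has mean zero and is independent of $B$. Desired hours on $B$ are a solution $\ell=\ell(B,v)\in[0,\bar\ell]$ of

$$\pi(z^+(\ell))+v\le\ell\ \text{ if }\ell<\bar\ell,\qquad \pi(z^-(\ell))+v\ge\ell\ \text{ if }\ell>0.\tag{2.1}$$

This is the definition in BN, and like them we take existence of a solution as given. Observed hours $h$ equal desired hours plus an error with conditional mean zero. With $G$ denoting the c.d.f. of $v$,

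$$E[h\mid B]=\bar h(B)=\int\ell(B,v)\,G(dv).$$

Smoothness of $G$ is expressed through the function

$$J(u)=\int_{-\infty}^u v\,G(dv)-uG(u)=-E[(u-v)_+],$$

where $a_+=\max\{a,0\}$.

## 3. Estimation method

The first step approximates the budget set. Let $\delta=\bar\ell/L$, and for $j=1,\dots,L$ put

$$t_j=(j-1)\delta,\qquad z_j=(y_j,w_j)=z^+(t_j).$$

The approximating frontier is $\min_j(y_j+w_jt)$, with parameters $x_B^L=(y_1,w_1,\dots,y_L,w_L)$. This is BN's interpolation method with $L$ equally spaced points. Adjacent segments coincide where $B$ is linear.

The second step is least squares. Let $p^K(x)$ be a vector of $K$ functions of $x=(y_1,w_1,\dots,y_L,w_L)$. We say that $p^K$ has *order* $d\ge1$ if its span contains, for each $j$, all polynomials in $(y_j,w_j)$ of total degree at most $d$. For data $(h_i,B_i)$, $i=1,\dots,n$, let $P$ have rows $p^K(x^L_{B_i})'$ and let $H=(h_1,\dots,h_n)'$. The fitted values are

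$$(\hat h_1,\dots,\hat h_n)'=QH,\qquad Q=P(P'P)^-P'.$$

BN use power series of comparable degree in each quadruple $(y_j,w_j,y_{j+1},w_{j+1})$, $j=1,\dots,L-1$. If $d$ is the smallest of these degrees, their series has order $d$ and $K\le CLd^4$. Throughout, $C$ denotes a constant that does not depend on $n$, $K$, $L$, $d$ or the frontier.

## 4. Econometric theory

### 4.1. The budget set approximation

Let $\mathcal B$ be the set of possible frontiers and $\mathcal V$ the support of $v$.

**Assumption 1:** $\pi$ is continuously differentiable on a neighborhood of a compact rectangle $Z$. The tangents of each $B\in\mathcal B$ lie in a convex subset of $Z$ on which

$$\pi_w-(\pi+v)\pi_y\ge0\quad\text{for all }v\in\mathcal V.$$

BN impose the strict inequality on a product set containing all tangents, and they prove their theorem for twice differentiable frontiers. The virtual income and the wage of such a frontier each range over an interval, and the product of the two intervals is the required convex set.

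The one condition that we state and BN do not is that $Z$ is bounded. Their proof uses it in applying a uniform polynomial approximation theorem. That step needs it, since a polynomial that stays near a bounded function on a half-line is constant.

Let $D$ be the length of the wage side of $Z$, and put

$$c=\exp\left(-D\sup_Z|\pi_y|\right)\in(0,1].$$

**Lemma 4.1.** *Suppose Assumption 1 holds, $B\in\mathcal B$, $v\in\mathcal V$, and $\ell$ satisfies (2.1). Then for every $t\in[0,\bar\ell)$ other than $\ell$,*

$$\frac{\pi(z^+(t))+v-t}{\ell-t}\ge c.$$

In words, an individual offered the tangent at $t$ would move from $t$ in the direction of the true choice, by at least a fraction $c$ of the distance. In particular $\ell$ is the length of the set $\{t:\pi(z^+(t))+v>t\}$, so it is unique, and monotone and hence measurable in $v$.

Applying the lemma at the grid points gives an additive approximation to expected hours. Define

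$$f_j(z)=\delta+J\big(t_j+\delta-\pi(z)\big)-J\big(t_j-\pi(z)\big).$$

This is the expected amount of the cell $[t_j,t_j+\delta]$ that is worked on the linear budget set $z$.

**Lemma 4.2.** *If Assumption 1 holds, then for every $B\in\mathcal B$,*

$$\Big|\bar h(B)-\sum_{j=1}^Lf_j(z_j)\Big|\le\Big(1+\frac1c\Big)\frac{\bar\ell}{L}.$$

The sum resembles BN's equation (2.1). The difference is that fixed grid points take the place of kink points, so each term depends on a single line.

### 4.2. Mean square convergence

The remaining conditions are BN's, except that we drop their bound on the second derivative of the frontier.

**Assumption 2:** For an integer $s\ge1$, $J$ is $s$ times continuously differentiable, and so is $\pi$ on a neighborhood of $Z$.

**Assumption 3:** The pairs $(h_i,B_i)$ are i.i.d., with $B_i\in\mathcal B$ and $\operatorname{Var}(h_i\mid B_i)\le\sigma^2<\infty$.

**Theorem 4.3.** *If Assumptions 1–3 hold and $p^K$ has order $d$, then*

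$$E\left[\frac1n\sum_{i=1}^n\big(\hat h_i-\bar h(B_i)\big)^2\,\Big|\,B_1,\dots,B_n\right]\le\frac{\sigma^2K}{n}+C\left(\frac1{L^2}+\frac{L^2}{d^{2s}}\right).\tag{4.1}$$

*If also $K\le CLd^4$, as for the power series of BN, then $\sum_i(\hat h_i-\bar h(B_i))^2/n$ is of the order (1.1).*

The second statement is BN's theorem. They assert that suitable segments exist, and here the segments are the explicit ones of section 3. Taking $d$ proportional to $L^{2/s}$ and $L$ proportional to $n^{s/(3s+8)}$ gives their mean-square rate $n^{-2s/(3s+8)}$.

The bound (4.1) also shows that products of variables from different segments can be omitted. Then $K\le3Ld^2$, and taking $d$ proportional to $L^{2/s}$ and $L$ proportional to $n^{s/(3s+4)}$ gives the faster rate $n^{-2s/(3s+4)}$.

## 5. Conclusion

We have derived the Blomquist–Newey mean-square rate from one inequality, which says that supply on a tangent points toward the true choice. Under Assumptions 1–3 the argument treats smooth and kinked frontiers alike and gives a bound for every sample size. It concerns tangents on a fixed grid, and does not cover budget approximations with freely fitted kink points. BN's separate results for exactly piecewise linear budget sets, including asymptotic normality, are applications of Newey (1997) and are not considered here.

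## Appendix: Proofs of Theorems

The only result we cite is Jackson's theorem for a rectangle (Bagby, Bos and Levenberg, 2002, Theorem 2; BN use the version in Lorentz, 1986). *If $f$ is $s$ times continuously differentiable on a neighborhood of a compact rectangle $Z$, then for each $d\ge1$ there is a polynomial $q$ of total degree at most $d$ with*

$$\sup_Z|f-q|\le C_{Z,s}\,d^{-s}\sum_{|\alpha|\le s}\sup_Z|\partial^\alpha f|,$$

*where $C_{Z,s}$ depends only on $Z$ and $s$.*

**Proof of Lemma 4.1:** Let $\tau$ be the sign of $t-\ell$. Let $z=(y,w)$ be the tangent at $\ell$ on the side facing $t$, let $\tilde z=(\tilde y,\tilde w)=z^+(t)$, and put $\Delta=\tilde w-w$. By concavity $\tau\Delta\le0$, and both lines lie on or above $B$. Since one touches $B$ at $\ell$ and the other at $t$, they meet at some $k$ between $\ell$ and $t$. Thus $\tilde y-y=-k\Delta$.

Rotate one line into the other around their meeting point, and set

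$$\phi(\theta)=\tau\big[\pi\big(z+\theta(\tilde z-z)\big)+v-k\big],\qquad0\le\theta\le1.$$

Assumption 1 applies along this path, so

$$\phi'=\tau\Delta(\pi_w-k\pi_y)=\tau\Delta\big[\pi_w-(\pi+v)\pi_y\big]+\Delta\pi_y\phi\le\Delta\pi_y\phi.$$

Hence $\phi(\theta)\exp(-\Delta\int_0^\theta\pi_y)$ is nonincreasing, and $\phi(1)\le\lambda\phi(0)$ for $\lambda=\exp(\Delta\int_0^1\pi_y)\ge c$. By (2.1), $\phi(0)\le\tau(\ell-k)=-|k-\ell|$. Therefore

$$\tau\big[\pi(\tilde z)+v-t\big]=\phi(1)-|t-k|\le-c|k-\ell|-|t-k|\le-c|t-\ell|.$$

Dividing by $\tau(\ell-t)=-|t-\ell|$ gives the result. *Q.E.D.*

**Proof of Lemma 4.2:** Let $r(a)=\min\{a_+,\delta\}$, so that $\ell=\sum_jr(\ell-t_j)$. Compare $r(\ell-t_j)$ with $r(\pi(z_j)+v-t_j)$. By Lemma 4.1, both equal $0$ if $t_j>\ell$, and both equal $\delta$ if $t_j\le\ell-\delta/c$. At most $1+1/c$ grid points remain, and at each of them the two terms differ by at most $\delta$. Hence

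$$\Big|\ell(B,v)-\sum_{j=1}^Lr\big(\pi(z_j)+v-t_j\big)\Big|\le\Big(1+\frac1c\Big)\delta.$$

Since $r(a)=\delta-(\delta-a)_+ +(-a)_+$, the $j$th term has expectation $f_j(z_j)$. Integrating over $v$ gives the result. *Q.E.D.*

**Proof of Theorem 4.3:** The points $t_j$ and $t_j+\delta$ lie in $[0,\bar\ell]$. So by Assumption 2 and the chain rule, $f_j$ and its derivatives through order $s$ are bounded on $Z$, uniformly in $j$ and $L$. Jackson's theorem gives polynomials $q_j$ of degree at most $d$ with $\sup_Z|f_j-q_j|\le Cd^{-s}$. Because $p^K$ has order $d$, there is a $\beta$ with $p^K(x)'\beta=\sum_jq_j(y_j,w_j)$. By Lemma 4.2,

$$\sup_{B\in\mathcal B}\big|\bar h(B)-p^K(x_B^L)'\beta\big|\le C\big(L^{-1}+Ld^{-s}\big).\tag{A.1}$$

The rest is the standard least squares calculation, as in BN. Let $\bar H=(\bar h(B_1),\dots,\bar h(B_n))'$ and $\varepsilon=H-\bar H$. Since $Q$ is the orthogonal projection on the columns of $P$,

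$$\|QH-\bar H\|^2=\varepsilon'Q\varepsilon+\|(I-Q)\bar H\|^2\le\varepsilon'Q\varepsilon+\|\bar H-P\beta\|^2.$$

Given $B_1,\dots,B_n$, the $\varepsilon_i$ are independent with mean zero and variance at most $\sigma^2$. The first term therefore has conditional mean at most $\sigma^2\operatorname{tr}Q\le\sigma^2K$. By (A.1) the second is at most $Cn(L^{-2}+L^2d^{-2s})$. This proves (4.1). Finally, $K\le CLd^4$ implies $d^{-2s}\le C(K/L)^{-2s/4}$, and (1.1) follows by Markov's inequality. *Q.E.D.*
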